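# Limit distributions of divergent likelihood ratio for Gaussian regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the distribution of the likelihood ratio test statistic (LRTS) in regression with Gaussian noise when the statistic diverges. We show that the Gumbel law is a sharp bound on its concentration. Suppose the deviations of the model from the true function form a cone. Then, for any design, the quantiles of the LRTS are asymptotically at least as far apart as those of the standard Gumbel law. Its variance is asymptotically at least $\pi^2/6$, and convergence of the variance to $\pi^2/6$ forces a Gumbel limit. A sharp version holds for other models under conditions on the growth of the LRTS and of the estimation error. We also determine all the limit laws under arbitrary centering and scaling. They are the increasing convex images of a normal variable, and each occurs in a model of VC-dimension at most two.

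## 1 Introduction

A likelihood ratio test needs the null distribution of its statistic. In a regular model, twice the LRTS has a chi-square limit, whatever the details of the model. For nonregular models, Hotelling (1939) and Chernoff (1954) describe the distribution through the geometry of a cone.

When the true parameter is not identifiable, the LRTS may diverge (Hartigan 1985). Fukumizu (2003) proves a lower bound of order $\log n$ for neural networks with at least two redundant units. Fukumizu and Hagiwara (2003) prove an upper bound of the same order for function classes of finite VC-dimension, and regard the order as a first step toward the distribution. Chardon, Pathak and Zhivotovskiy (2026) determine the worst-case order for linear logistic regression.

The distribution itself has been obtained model by model. A Gumbel limit appears for a change point (Darling and Erdős 1956), a normal mixture (Bickel and Chernoff 1993, Liu and Shao 2004), and a shift on an unknown interval (Siegmund and Venkatraman 1995). Each proof depends on a particular covariance function.

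We ask which limit laws are possible for a divergent LRTS, and what distinguishes the Gumbel law among them. For Gaussian noise, Theorem 4 gives the complete list, which is far larger than the list for maxima of i.i.d. variables. Our main result, Theorem 1, shows that the Gumbel law is the extreme case. For a conic model, a divergent LRTS $\Lambda_n$ satisfies

$$\mathrm{Prob}(\Lambda_n\le c+y)\le \mathrm{Prob}(\Lambda_n\le c)^{\exp(-y)}+o(1)$$

for each $y>0$, uniformly in $c$. The Gumbel law gives equality. No condition is imposed on the design, or on the smoothness, complexity or correlations of the model.

The closest earlier results are anti-concentration inequalities for maxima of Gaussian variables with unit variance. Nazarov (2003) and Chernozhukov, Chetverikov and Kato (2015) bound the density of the maximum. Ding, Eldan and Zhai (2015) bound its variance from below by a constant times the inverse square of its mean. These results give the order of the smallest possible fluctuation, and Nazarov's argument compares the LRTS with an exponential law. They do not identify the extremal law, and so they yield no limit theorem. To our knowledge, the comparison with the Gumbel law and the resulting variance criterion are new.

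The proof expresses $F\log(1/F)$, for a distribution function $F$, as the entropy produced along a Brownian motion. This representation is standard (see Lehec 2013). Bounds of a similar form are known for the influence of Boolean formulas (Scheder and Tan 2013), and the short time scale we use appears in Biskup and Louidor (2016). The main difficulty comes from negative correlations. We show by an exchange argument that two nearly maximal directions are rarely negatively correlated. This resembles Talagrand's positivity principle for spin glasses (see Panchenko 2007), but it needs no perturbation of the model, which would change the distribution under study.

## 2 Main theorems

Let $\mathcal F$ be a class of real functions on a set $\mathcal X$, and let $\varphi_0\in\mathcal F$. Given deterministic points $X_1,\dots,X_n\in\mathcal X$, we observe

$$Y_i=\varphi_0(X_i)+\varepsilon_i,\qqu\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)\sim N(0,I_n).$$

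The class, the true function and the design may all depend on $n$. A random design independent of $\varepsilon$ is handled by conditioning.

Let $S_n\subset\mathbb R^n$ be the closure of the set of vectors $(\varphi(X_i)-\varphi_0(X_i))_{i=1}^n$, $\varphi\in\mathcal F$. The LRTS is

$$\Lambda_n=\max_{g\in S_n}\Big(\langle g,\varepsilon\rangle-\tfrac12|g|^2\Big).\tag{1}$$

The maximizer $\hat g$ is the point of $S_n$ nearest to $\varepsilon$, and it is almost surely unique. Put $D_n=\frac12|\hat g|^2$, the Kullback–Leibler error of the maximum likelihood fit at the design points. We write $\Phi$ for the standard normal distribution function and $G$ for a variable with $\mathrm{Prob}(G\le y)=\exp(-e^{-y})$.

**Assumption (A)**

There are numbers $b_n\to\infty$ and a constant $\kappa>0$ with the following properties.

(A-I). $\Lambda_n/b_n\to1$ in probability.

(A-II). $D_n=O_p(b_n)$, and $\mathrm{Prob}(D_n<\kappa' b_n)\to0$ for every $\kappa'<\kappa$.

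Call the model *conic* if $S_n$ is closed under multiplication by nonnegative numbers. Then $D_n=\Lambda_n$, and $\sqrt{2\Lambda_n}$ is a 1-Lipschitz function of $\varepsilon$. By Gaussian concentration, every conic model with $\Lambda_n\to\infty$ in probability satisfies (A) with $\kappa=1$. A neural network of any depth and activation, with free linear output weights and $\varphi_0=0$, is conic. So is a model for a signal of unknown shape and unrestricted amplitude under the null hypothesis of no signal.

**Theorem 1.** *Suppose Assumption (A) holds, and put $s=2\kappa/(1+\kappa)$. Then for every $y>0$,*

$$\limsup_{n\to\infty}\ \sup_{c\in\mathbb R}\Big\{\mathrm{Prob}(\Lambda_n\le c+sy)-\mathrm{Prob}(\Lambda_n\le c)^{\exp(-y)}\Big\}\le0 .\tag{2}$$

*In particular, (2) holds with $s=1$ for every conic model whose LRTS diverges in probability.*

**Corollary 2.** *Suppose Assumption (A) holds, and let $Q_n$ be the quantile function of $\Lambda_n$.*

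*(a) For $0<p<q<1$,*

$$\liminf_{n\to\infty}\{Q_n(q)-Q_n(p)\}\ge s\log\frac{\log p}{\log q}.$$

*The right hand side is the corresponding difference of quantiles of $sG$.*

*(b) $\liminf_n\mathrm{Var}(\Lambda_n)\ge s^2\pi^2/6$.*

*(c) If $\mathrm{Var}(\Lambda_n)\to s^2\pi^2/6$, then $\Lambda_n-E\Lambda_n$ converges in distribution to $s(G-EG)$.*

The bounds are attained for every $\kappa$. Take $u_n$ such that $u_n(\max_i\varepsilon_i-u_n)\to G$ in distribution. For $0<s<2$, let $S_n$ consist of $0$ and the $n$ coordinate vectors multiplied by $su_n$. Then (A) holds with $\kappa=s/(2-s)$, and $\Lambda_n-s(2-s)u_n^2/2\to sG$. Among conic models, the union of the positive coordinate axes gives the limit $G$.

The inequality in (2) also holds for every location mixture of Gumbel laws of scale $s$, but the limit need not be such a mixture. In the above example with $s<1$, allow also the amplitude $(2-s)u_n$. The limit becomes $\max\{sG,(2-s)G\}$, whose density is discontinuous.

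The proof of Theorem 1 applies equally to the maximum $M_n$ of any centered Gaussian vector with unit variances and $m_n=EM_n\to\infty$. The conclusions then hold for $m_nM_n$ with $s=1$. In particular $\liminf m_n^2\mathrm{Var}(M_n)\ge\pi^2/6$, for arbitrary correlations.

Without negative correlations, there is an exact inequality for every sample size.

**Theorem 3.** *Suppose the model is conic, $S_n\ne\{0\}$, and $\langle g,g'\rangle\ge0$ for all $g,g'\in S_n$. Then*

$$N(y)=\frac{\log\mathrm{Prob}(\Lambda_n\le y^2/2)}{\log\Phi(y)}$$

*is nondecreasing in $y>0$.*

The quantity $N(y)$ is the effective number of independent one-sided tests at the threshold $y$. Thus an effective number calibrated at one threshold can only underestimate the $p$-values at higher thresholds. For a cone of $k$ rays we have $N(\infty)=k$, so Theorem 3 strengthens the bound $\Phi(y)^k$ given by Slepian's inequality. The sign condition cannot be dropped: for a full line, $N(0+)=\infty$ and $N(\infty)=2$.

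The last theorem allows arbitrary scaling. The VC-dimension of a function class means that of its subgraphs, and $Z$ is standard normal.

**Theorem 4.** *(a) For any model, every limit in distribution of $(\Lambda_n-c_n)/a_n$, with constants $c_n$ and $a_n>0$, is the law of $\psi(Z)$ for a nondecreasing convex function $\psi:\mathbb R\to\mathbb R$.*

*(b) Let $\psi$ be any such function, and let $0<\theta<1/2$. There is a fixed conic class of nonnegative functions on $\{1,2,\dots\}$, of VC-dimension at most two, such that for $X_i=i$ and $\varphi_0=0$,*

$$\frac{\Lambda_n-\frac12\log_2n}{(\log_2n)^{\theta}}\to\psi(\varepsilon_1)\qquad\text{almost surely.}$$

Part (a) follows directly from the inequality of Ehrhard (1983), and part (b) shows that there is no other restriction. Normal, exponential, lognormal and Pareto limits all occur. A nondegenerate law that is bounded above never does.

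Consider a conic model of finite VC-dimension with bounded $\varphi_0$ and divergent LRTS. The bound of Fukumizu and Hagiwara (2003) and Gaussian concentration show that the fluctuation of $\Lambda_n$ is $O_p(\sqrt{\log n})$. Theorem 1 shows that it is at least that of $G$, and Theorem 4 realizes every limit law at every power of $\log n$ in between. At the constant scale itself, we obtain the sharp bound (2) but not a full list of the laws. We do not treat non-Gaussian noise.

## 3 Proof of the theorems

We begin with two lemmas. In both, $W$ is the maximum of finitely many affine functions on a Euclidean space, with distinct nonzero gradients. The unit vector $e(x)=\nabla W(x)/|\nabla W(x)|$ is defined almost everywhere. From now on $Z$ is a standard normal vector, $N$ is a standard normal variable, and $p_\sigma$ is the density of $\sigma Z$. The first lemma is the argument of Nazarov (2003).

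**Lemma 5.** *If $|\nabla W|\ge\alpha>0$, then for every interval $I$ and $R\ge0$,*

$$\mathrm{Prob}\big(W(Z)\in I,\ \langle e(Z),Z\rangle\le R\big)\le (R+1)|I|/\alpha .$$

*Proof.* The outer normal rays from the facets of the polyhedron $\{W\le y\}$ are disjoint. If $\langle e(z),z\rangle\le R$, the integral of $p_1$ along the ray from $z$ is at least

$$p_1(z)\int_0^\infty e^{-Ru-u^2/2}du\ge \frac{p_1(z)}{R+1}.$$

Hence the surface integral of $p_1$ over such boundary points is at most $R+1$. The co-area formula gives the claim. □

Let $(B_r)_{0\le r\le1}$ be a Brownian motion independent of $Z$, and put $X=B_1$. For $0<r<1$ write $\sigma=\sqrt{1-r}$ and $e=e(X)$, and define

$$A=\{z: W(B_r+\sigma z)\le W(X)\},\qquad h=\frac{\langle e,X-B_r\rangle}{\sigma},\qquad \mu=-E\big[\langle e,Z\rangle\,\big|\,Z\in A,\ B_r,X\big].$$

The set $A$ is convex and lies in the half-space $\{\langle e,z\rangle\le h\}$, so $\mu\ge-h$. By the Brownian bridge representation,

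$$h=\sigma\langle e,X\rangle+\sqrt r\,N,\qquad N\text{ independent of }X.\tag{3}$$

**Lemma 6.** *Let $F$ be the distribution function of $W(X)$. For every bounded interval $I$,*

$$\int_IF\log\frac1F\,dy=\int_0^1\frac1{2\sigma}E\big[|\nabla W(X)|\,\mu\,;\,W(X)\in I\big]\,dr,\tag{4}$$

*and the integrand on the right is nonnegative.*

*Proof.* Fix $y$ with $F(y)>0$, and put $U_r(z)=\mathrm{Prob}(W(z+\sigma Z)\le y)$. The martingale $U_r(B_r)$ starts at $F(y)$ and ends in $\{0,1\}$. Itô's formula for $u\log u$ gives

$$F(y)\log\frac1{F(y)}=\frac12\int_0^1E\Big[\frac{|\nabla U_r|^2}{U_r}(B_r)\Big]dr.$$

Differentiating the Gaussian density, and then using the divergence theorem, we obtain two expressions for the gradient:

$$\frac{\nabla U_r(z)}{U_r(z)}=\frac1\sigma E[Z\mid W(z+\sigma Z)\le y],\qquad \nabla U_r(z)=-\int_{\{W=y\}}e(x)\,p_\sigma(x-z)\,dS(x).$$

Their inner product is $|\nabla U_r|^2/U_r$. Integrate it over $y\in I$ by the co-area formula, and take the expectation at $z=B_r$. The result is $\sigma^{-1}E[|\nabla W(X)|\mu;W(X)\in I]$. The order of integration may be changed because $\mu\ge-h$ and $h$ is integrable. □

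Put $\omega=\Phi'/\Phi$. This function is decreasing and 1-Lipschitz, and $E[N\mid N\le u]=-\omega(u)$.

*Proof of Theorem 3.* Let $T$ be a finite set of unit vectors in $S_n$, and put $W(x)=\max_{v\in T}\langle v,x\rangle$. Since $e\in T$ and the inner products are nonnegative, $W$ does not increase in the direction $-e$. A line parallel to $e$ therefore meets $A$, if at all, in a half-line $\{\langle e,z\rangle\le\beta\}$ with $\beta\le h$. Averaging over these lines gives $\mu\ge\omega(h)$, with equality when $T$ has one element.

Here $|\nabla W|=1$ and $\langle e,X\rangle=W(X)$. By (3) and (4), for almost every $y$,

$$F(y)\log\frac1{F(y)}\ge k(y)F'(y),\qquad k(y)=\int_0^1\frac{E\,\omega(\sigma y+\sqrt rN)}{2\sigma}\,dr.$$

The case of one element shows that $k=\Phi\log(1/\Phi)/\Phi'$. Hence $(\log\log(1/F))'\ge(\log\log(1/\Phi))'$, that is, $\log F/\log\Phi$ is nondecreasing. Let $T$ increase to a dense subset of the unit vectors of $S_n$. Then $F(y)$ decreases to $\mathrm{Prob}(\Lambda_n\le y^2/2)$ for $y>0$, and the claim follows. □

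Theorem 1 rests on the following proposition, in which the inner products may have any sign.

**Proposition 7.** *Fix $0<a\le1$ and $\gamma>0$, and let $t=t_n\to\infty$. For each $n$, let $T$ be a finite nonempty set of vectors with $a\le|v|\le1$, in any dimension. Put*

$$W(x)=\max_{v\in T}\ell_v(x),\qquad \ell_v(x)=t\langle v,x\rangle-c_v,\qquad 0\le c_v\le\gamma t^2|v|^2 .$$

*Then for every $y>0$,*

$$\limsup_{n\to\infty}\big\{\mathrm{Prob}(W(X)\le y)-\mathrm{Prob}(W(X)\le0)^{\exp(-\gamma y)}\big\}\le0.$$

*Proof.* If $v$ is the maximizer at $X$, then

$$\langle e,X\rangle=\frac{W(X)+c_v}{t|v|}.\tag{5}$$

Let $I$ be a bounded interval. On $\{W(X)\in I\}$ this quantity is at most $\gamma t+1$ for large $n$, so Lemma 5 gives $\limsup\mathrm{Prob}(W(X)\in I)\le\gamma|I|/a$.

By Helly's theorem, we may therefore assume that the distribution functions of $W(X)$ converge everywhere to a nondecreasing Lipschitz function $F$. It need not be a proper distribution function. We have to prove $F(y)\le F(0)^{\exp(-\gamma y)}$.

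**(i) Nearly maximal directions are rarely negatively correlated**

Fix $D>0$ and $0<\eta\le1$. Let $\mathcal B$ be the set of $x$ with $W(x)\le D$ for which some $v,v'\in T$ satisfy

$$\ell_v(x)\ge-D,\qquad \ell_{v'}(x)\ge-D,\qquad\langle v,v'\rangle\le-\eta.$$

We show that

$$\mathrm{Prob}(X\in\mathcal B)\to0.\tag{6}$$

Given $0<\delta<1$, take $\lambda\ge8D/\eta$ so large that $F(\infty)-F(\eta\lambda/8)<\delta$. Define

$$V(x,x')=\max_{v,v'\in T}\Big\{\frac{\ell_v(x)+\ell_{v'}(x')}{\lambda}-\langle v,v'\rangle\Big\},$$

and let $\rho(x,x')$ be the inner product of the maximizing pair. Then

$$\frac{W(x)+W(x')}\lambda-1\le V(x,x')\le\frac{W(x)+W(x')}\lambda-\rho(x,x').\tag{7}$$

Suppose two pairs $(v,v')$ and $(w,w')$ both attain the maximum. The sum of their values is at least the sum of the values of $(v,w')$ and $(w,v')$. The affine terms cancel in this comparison, which leaves

$$\langle v-w,v'-w'\rangle\le0.\tag{8}$$

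The function $V$ is convex and piecewise affine. Its distributional Hessian is carried by the interfaces between the pieces. On the interface of $(v,v')$ and $(w,w')$, it is a positive multiple of $\xi\xi^{\mathsf T}$, where $\xi=(v-w,v'-w')$. By (8), $\sum_i\partial^2V/\partial x_i\partial x_i'$ is a nonpositive measure.

Fix a nondecreasing $C^2$ function $\chi$ that equals $(u-\eta/2)_+^3$ for $u\le2$ and is constant for $u\ge3$. Note that $\chi''\ge\chi$ on $(-\infty,2]$. Since $\chi'\ge0$, we have, in the sense of distributions,

$$\sum_i\frac{\partial^2\chi(V)}{\partial x_i\partial x_i'}\le\frac{t^2}{\lambda^2}\,\chi''(V)\,\rho .$$

Let $X'$ be a standard normal vector, jointly normal with $X$, with cross-covariance $(1-\tau/t^2)$ times the identity. The derivative of the joint density with respect to the correlation is $\sum_i\partial^2/\partial x_i\partial x_i'$ applied to that density (Plackett 1954). Evaluating $V$ and $\rho$ at $(X,X')$, we obtain

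$$\frac d{d\tau}E\chi(V)\ge-\lambda^{-2}E[\chi''(V)\rho],\qquad 0<\tau<t^2.\tag{9}$$

Put $\tau_1=(4\lambda^2/\eta)\log(1/\delta)$, and consider the events

$$E_1=\{W(X),W(X')\le\eta\lambda/8\},\qquad E_2=\{W(X),W(X')\ge2\lambda\}.$$

We check that they nearly exhaust the probability space. Using at $X'$ the vector that is optimal at $X$ gives

$$W(X')\ge(1-\tau/t^2)W(X)-\gamma\tau-\sqrt{2\tau}\,|N|$$

for a standard normal $N$. So there is a constant $L\ge2\lambda$ such that $\mathrm{Prob}(W(X)>L,\ W(X')<2\lambda)\le\delta$ for all $\tau\le\tau_1$ and large $n$. By the choice of $\lambda$, also $\mathrm{Prob}(\eta\lambda/8<W(X)\le L)\le\delta$ for large $n$. Both bounds hold with $X$ and $X'$ exchanged. Hence

$$\mathrm{Prob}(E_1\cup E_2)\ge1-4\delta,\qquad|\mathrm{Prob}(E_2)-p|\le2\delta,$$

where $p=\mathrm{Prob}(W(X)>\eta\lambda/8)$ does not depend on $\tau$.

On $E_1$, (7) gives $V\le\eta/4-\rho\le2$. Thus $\chi''(V)\ne0$ implies $-\rho\ge\eta/4$, and so $-\chi''(V)\rho\ge(\eta/4)\chi(V)$. On $E_2$, (7) gives $V\ge3$, so $\chi(V)=\chi(3)$ and $\chi''(V)=0$.

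Put $J(\tau)=E\chi(V)-\chi(3)p$. With a constant $C$ depending only on $\eta$ and $\chi$, these facts and (9) yield

$$\big|J(\tau)-E[\chi(V);E_1]\big|\le C\delta,\qquad J'(\tau)\ge\frac\eta{4\lambda^2}\big(J(\tau)-C\delta\big)$$

on $[0,\tau_1]$ and $(0,\tau_1]$ respectively. Since $J$ is continuous and $J\le\chi(3)$, integration over $[0,\tau_1]$ gives $J(0)\le(C+\chi(3))\delta$.

At $\tau=0$ we have $X'=X$. If $X\in\mathcal B$, then $E_1$ occurs and $V\ge\eta-2D/\lambda\ge3\eta/4$. Therefore

$$(\eta/4)^3\,\mathrm{Prob}(X\in\mathcal B)\le(2C+\chi(3))\delta$$

for large $n$. As $\delta$ is arbitrary, (6) follows.

**(ii) Lower bound of $\mu$**

Fix $\tau>0$ and a bounded interval $I$. Take $r=1-\tau/t^2$, so that $t\sigma=\sqrt\tau$. Let $v$ be the maximizer at $X$. By (3) and (5), on $\{W(X)\in I\}$,

$$h=d+\sqrt rN,\qquad -o(1)\le d\le\gamma|v|\sqrt\tau+o(1),\tag{10}$$

where $d$ is a function of $X$ and the $o(1)$ terms are deterministic. The upper bound on $d$ also holds on $\{W(X)\le D\}$ for any fixed $D$. We show that

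$$E\big[(\omega(h)-\mu)_+\,;\,W(X)\in I\big]\to0.\tag{11}$$

We have $(\omega(h)-\mu)_+\le1+2|h|$, and this is bounded in $L^2$ on the event in question. So it is enough to prove convergence in probability.

Fix $R>0$, and work on the event $\mathcal E=\{W(X)\in I,\ |h|<R\}$. A line parallel to $e$ meets $A$, if at all, in an interval $\{\alpha\le\langle e,z\rangle\le\beta\}$ with $\beta\le h$. Let $A'$ be the union of those intervals for which $\alpha>-R$.

The mean of a truncated normal law increases with both endpoints. On an interval outside $A'$, the conditional mean of $\langle e,Z\rangle$ is therefore at most $m_R(h)=E[N\mid-R\le N\le h]$, where $h$ is held fixed. On an interval inside $A'$, it is at most $h\le m_R(h)+2R$. Hence

$$\mu\ge-m_R(h)-2R\,\frac{\mathrm{Prob}(Z\in A'\mid B_r,X)}{\mathrm{Prob}(Z\in A\mid B_r,X)}.\tag{12}$$

The denominator is the conditional distribution function of $W(X)$ given $B_r$, evaluated at $W(X)$. It is thus uniformly distributed on $(0,1)$. Also, $-m_R\to\omega$ uniformly on compact sets as $R\to\infty$, and $h$ is tight by (10). So (11) follows once we prove, for each fixed $R$,

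$$\mathrm{Prob}(\mathcal E,\ Z\in A')\to0.\tag{13}$$

Put $\tilde X=B_r+\sigma Z$ and $y=W(X)$. The pair $(B_r,\tilde X)$ has the same law as $(B_r,X)$. Suppose that $\mathcal E$ occurs and $Z\in A'$. Then $W(\tilde X)\le y$, and

$$\ell_v(\tilde X)=y-\sqrt\tau\,|v|\,(h-\langle e,Z\rangle)\ge y-2R\sqrt\tau .$$

The interval containing $Z$ has length at most $2R$. Its lower endpoint is determined by a constraint $\ell_{v'}\le y$ with $\langle v',e\rangle<0$. Therefore

$$\ell_{v'}(\tilde X)\ge y-2R\sqrt\tau\,|\langle v',e\rangle|.$$

Take $D=\sup_{u\in I}|u|+2R\sqrt\tau$ and any $\eta\in(0,1]$ in the definition of $\mathcal B$. Either $\tilde X\in\mathcal B$, or $|\langle v',e\rangle|\le\eta/a$. In the second case,

$$y-2R\sqrt\tau\,\eta/a\le W(\tilde X)\le y.$$

Conditionally on $(B_r,X)$, apply Lemma 5 to $z\mapsto W(B_r+\sigma z)$, whose gradients have length at least $a\sqrt\tau$. For every $R'>0$ we obtain

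$$\mathrm{Prob}(\mathcal E,\ Z\in A')\le\mathrm{Prob}(\tilde X\in\mathcal B)+\frac{2R(R'+1)\eta}{a^2}+\mathrm{Prob}\big(W(\tilde X)\le D,\ \langle e(\tilde X),Z\rangle>R'\big).$$

The last term equals $\mathrm{Prob}(W(X)\le D,\ h>R')$, which is small for large $R'$ by (10). Let $n\to\infty$ using (6), then $\eta\to0$, and then $R'\to\infty$. This proves (13), and hence (11).

**(iii) The differential inequality**

Let $I=[y_1,y_2]$. Along a further subsequence, the law of $|v|$ restricted to $\{W(X)\in I\}$ converges weakly to a measure $\nu$ on $[a,1]$ of total mass $F(y_2)-F(y_1)$. Since $\omega$ is decreasing and Lipschitz, (10) and (11) give, for every $\tau>0$,

$$\liminf_{n\to\infty}E\big[|v|\,\mu\,;\,W(X)\in I\big]\ge\int u\,E\,\omega(\gamma u\sqrt\tau+N)\,\nu(du).$$

Substitute $r=1-\tau/t^2$ and $|\nabla W(X)|=t|v|$ in (4). The integrand is nonnegative, so Fatou's lemma yields

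$$\int_IF\log\frac1F\,dy\ \ge\int\!\!\int_0^\infty\frac{u}{2\sqrt\tau}\,E\,\omega(\gamma u\sqrt\tau+N)\,d\tau\,\nu(du).$$

The inner integral equals

$$\frac1\gamma E\int_0^\infty\omega(w+N)\,dw=\frac1\gamma E[-\log\Phi(N)]=\frac1\gamma .$$

As $I$ is arbitrary, $F'\le\gamma F\log(1/F)$ almost everywhere. Thus $\log\log(1/F)$ has slope at least $-\gamma$ wherever $0<F<1$. Since $F$ is continuous, it can neither leave the value $0$ nor reach the value $1$ on a bounded interval. Integrating from $0$ to $y$ gives $F(y)\le F(0)^{\exp(-\gamma y)}$. □

*Proof of Theorem 1.* Suppose (2) fails along a subsequence, with thresholds $c_n$. By (A-I) we must have $c_n/b_n\to1$, since otherwise both probabilities in (2) tend to $0$, or both tend to $1$, along a further subsequence.

Fix $\delta\in(0,1)$, $0<\kappa'<\kappa$ and $\gamma>(1+1/\kappa')/2$. By (A-II) there is $K>\kappa'$ such that, for large $n$, the maximizer $\hat g$ lies in

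$$S_n'=\{g\in S_n:\ \kappa'b_n\le|g|^2/2\le Kb_n\}$$

with probability at least $1-\delta$. Taking enough points of a dense sequence in $S_n'$, we find a finite set $S_n''\subset S_n'$ for which the function

$$W(x)=\max_{g\in S_n''}\big(\langle g,x\rangle-\tfrac12|g|^2-c_n\big)$$

satisfies

$$\mathrm{Prob}(W(\varepsilon)\le0)\le\mathrm{Prob}(\Lambda_n\le c_n)+2\delta .$$

We also have $W(\varepsilon)\le\Lambda_n-c_n$. For large $n$, every $g\in S_n''$ satisfies $0\le\frac12|g|^2+c_n\le\gamma|g|^2$. So Proposition 7 applies with $t=\sqrt{2Kb_n}$, $v=g/t$ and $a=\sqrt{\kappa'/K}$, and gives

$$\mathrm{Prob}(\Lambda_n\le c_n+sy)\le\big(\mathrm{Prob}(\Lambda_n\le c_n)+2\delta\big)^{\exp(-\gamma sy)}+o(1).$$

We may take $\delta$ arbitrarily small and $\gamma$ arbitrarily close to $(1+1/\kappa)/2=1/s$. This contradicts the choice of $c_n$.

For the maximum of a Gaussian vector with unit variances, use Proposition 7 with unit vectors, $t=m_n$ and any $\gamma>1$. In that case $M_n/m_n\to1$ by Gaussian concentration. □

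*Proof of Corollary 2.* Let $0<y<\log(\log p/\log q)$ and $c<Q_n(p)$. By (2), for large $n$ and uniformly in such $c$,

$$\mathrm{Prob}(\Lambda_n\le c+sy)\le p^{\exp(-y)}+o(1)<q.$$

Hence $Q_n(q)\ge Q_n(p)+sy$, which proves (a).

On $\{0<p<q<1\}$, put $\Delta_n=Q_n(q)-Q_n(p)$, and let $\Delta$ be the same difference for the quantile function $Q$ of $sG$. Then $\mathrm{Var}(\Lambda_n)=\iint\Delta_n^2$ and $\iint\Delta^2=s^2\pi^2/6$. By (a) and dominated convergence, $\min(\Delta_n,\Delta)\to\Delta$ in $L^2$. This proves (b).

Under the hypothesis of (c), the inequality

$$\big(\Delta_n-\min(\Delta_n,\Delta)\big)^2\le\Delta_n^2-\min(\Delta_n,\Delta)^2$$

shows that $\Delta_n\to\Delta$ in $L^2$. Equivalently, $\mathrm{Var}(Q_n(U)-Q(U))\to0$ for a uniform variable $U$. This proves (c). □

*Proof of Theorem 4.* (a) By (1), $\Lambda_n$ is a convex function of $\varepsilon$. For such a function, Ehrhard's inequality states that $c\mapsto\Phi^{-1}(\mathrm{Prob}(\Lambda_n\le c))$ is concave. So $(Q_n\circ\Phi-c_n)/a_n$ is convex and nondecreasing. If $Q$ is the quantile function of the limit law, these functions converge to $Q\circ\Phi$ at its continuity points. Hence $\psi=Q\circ\Phi$ is convex and nondecreasing.

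(b) Write $\psi(z)=\sup_{k\ge1}(p_kz-q_k)$ with $p_k\ge0$. For large integers $l$, put $\delta_l=l^{\theta-1/2}$ and $K_l=\{k\le l: p_k+|q_k|\le\log l\}$. For $k\in K_l$ define

$$\alpha_{lk}=\delta_lp_k,\qquad\beta_{lk}=\sqrt{1-\alpha_{lk}^2},\qquad u_{lk}=\frac{\sqrt l-\delta_lq_k}{\beta_{lk}}.$$

We have $u_{lk}^2=(1+o(1))l$ uniformly in $k$, and $e^{1/2}<2$. So we can choose disjoint sets $J_{lk}$ of $\lceil\exp(u_{lk}^2/2)\rceil$ integers in $(2^l,2^{l+1}]$. Let $\mathcal F$ consist of the functions

$$c\,\big(\alpha_{lk}\mathbf 1_{\{1\}}+\beta_{lk}\mathbf 1_{\{j\}}\big),\qquad c\ge0,\quad j\in J_{lk}.$$

Points shattered by the subgraphs must have positive heights and distinct locations, and these locations must lie in the support of one function. Hence the VC-dimension is at most two.

Put $x_l=l^{(\theta-1)/2}$, so that $x_l=o(\delta_l)$. The standard bounds for the normal tail give, for large $l$,

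$$\mathrm{Prob}\Big(\big|\max_{j\in J_{lk}}\varepsilon_j-u_{lk}\big|>x_l\Big)\le\exp\big(-l^{\theta/2}/2\big).$$

These probabilities are summable over $k\in K_l$ and $l$. By the Borel–Cantelli lemma, almost surely,

$$H_l:=\max_{k\in K_l}\max_{j\in J_{lk}}(\alpha_{lk}\varepsilon_1+\beta_{lk}\varepsilon_j)=\sqrt l+\delta_l\big(\psi(\varepsilon_1)+o(1)\big).$$

Therefore $H_l^2/2=l/2+l^\theta(\psi(\varepsilon_1)+o(1))$. For $2^l<n\le2^{l+1}$ and large $l$,

$$\tfrac12H_{l-1}^2\le\Lambda_n\le\max_{l'\le l}\tfrac12H_{l'}^2.$$

Both sides equal $l/2+l^\theta(\psi(\varepsilon_1)+o(1))$, which completes the proof. □
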